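\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bC}{\boldsymbol C}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bJ}{\boldsymbol J}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bN}{\boldsymbol N}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bW}{\boldsymbol W}
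\newcommand{\Vp}{V_{\mathrm{pub}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The Value of Surprise in Stochastic Graphon Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a central planner who intervenes in a dynamic graphon game can gain by surprising the players, that is, by committing to a random intervention whose outcome is disclosed only during the game. For strongly concave utilities without pure externalities and with contraction constant $\rho<1$, we prove that surprise multiplies the average welfare by at most $1/(1-\rho^2)$. This factor is attained on every nonzero graphon.

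For coercive linear-quadratic utilities with memory, we solve the intervention problem on an arbitrary filtration. Its spectral decomposition involves the dates at which news arrives as well as the eigenvalues of the graphon. We give an exact criterion for a public lottery to pay, including a critical budget, and show that one fair coin suffices to approach the best public value. For a class of games with linear state dynamics, we find the optimal dates for the coin and prove that private disclosure cannot do better. If the heterogeneity in such a game is Brownian, then under nondegeneracy conditions the optimal intervention builds its own lottery from the Brownian increments in a window whose width decays as the inverse cube root of the budget.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A15, 91A43, 91A65, 93E20
\item[Keywords:] graphon games, targeted interventions, central planner, randomized policy, disclosure, games with memory
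\end{description}

\section{Introduction}

Graphon games describe large populations whose members react to weighted averages of each other's actions. A basic policy problem in such a population is how to spend a limited budget on changing individual incentives. For static linear-quadratic network games, Galeotti, Golub and Goyal \cite{GGG} solved this problem in terms of the principal components of the network. Parise and Ozdaglar \cite{PO} showed that interventions designed on a graphon perform well on large graphs sampled from it.

Neuman and Tuschmann \cite{NT} formulated the problem for dynamic games, in which actions and interventions are adapted processes and utilities may depend on entire paths. They obtained a semi-explicit solution for linear-quadratic utilities without memory. There the optimal intervention rescales each principal component of the players' heterogeneity by a constant, so time and chance have no role of their own. Equilibria of linear-quadratic games with memory are known explicitly \cite{ANV,NTm}, but those works have no planner. Chen and Shi \cite{CS} study a leader in a linear-quadratic graphon game under convexity conditions, whereas the problems considered here are not convex.

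The dynamic formulation gives the planner an instrument that has no static counterpart. The planner can commit to a lottery and keep its outcome from the players for a while. This leads to the question of this paper:
\begin{quote}
\emph{Should a planner who maximizes the players' own welfare ever surprise them? If so, when should the surprise come, and how much can it be worth?}
\end{quote}

That random policies can be optimal is known in public finance \cite{Stiglitz,CT}. The closest work is that of Benigno and Woodford \cite{BW}. For stationary policy problems in discrete time, they split perturbations according to the date at which they become known and derive second-order conditions that rule out local gains from randomization. Our interest is in the global optimum when such gains exist. It is also known that information about exogenous shocks can lower welfare, in coordination games \cite{MS,CH}, in their graphon version \cite{Mur}, and when shocks are announced in advance \cite{WW,FW}; see \cite{AMMO} for a related effect in routing. In our problem the planner creates the shock, pays for it, and chooses its date. We obtain the following results.

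\medskip
\textbf{A sharp bound on the value of surprise.}
Consider strongly concave, possibly nonlinear and non-Markovian utilities as in \cite{NT}. Assume that there are no pure externalities, that inaction is admissible, and that the contraction constant $\rho$ of the game is smaller than one. Theorem~\ref{thm:bound} shows that disclosing any lottery at time zero preserves at least the fraction $1-\rho^2$ of the welfare, even if the lottery was to be revealed gradually and privately. The constant is attained on every nonzero graphon.

\medskip
\textbf{Optimal interventions in linear-quadratic games with memory.}
For coercive linear-quadratic games, Theorem~\ref{thm:LQ} gives the value and all optimal interventions for every filtration, heterogeneity profile and budget. The solution is governed by a function $g(s)$, the largest welfare per unit of budget that news arriving at date $s$ can generate. A public lottery pays if and only if $\sup g$ exceeds the supremum of $g$ over the dates at which news arrives anyway, and the budget exceeds an explicit critical value (Corollary~\ref{cor:phase}). Beyond that value, the response to the heterogeneity stops changing and the whole excess budget goes into noise. For nonnegative definite interactions without pure externalities, the best bound for public lotteries is $1+\rho^2/(4(1-\rho))$ (Proposition~\ref{prop:ratio}).

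\medskip
\textbf{Optimal dates in games with state processes.}
We add to the memoryless game of \cite{NT} a quadratic cost of a linear state and a bilinear interaction of states, without pure externalities. Theorem~\ref{thm:state} determines exactly when surprise pays and shows that a single public coin is then optimal among all disclosure schemes, including private ones. If the players interact only through their states, with strength $r<1$, surprise requires $r>1/2$. Each unit of budget spent on it then earns $1/(8r(1-r))$, whatever the dynamics. The dynamics determine the optimal dates through an eigenvalue condition.

\medskip
\textbf{Large budgets under Brownian heterogeneity.}
In the same class of games, a planner who observes a Brownian motion needs no coin. Under nondegeneracy conditions, Theorem~\ref{thm:brown} shows that for a large budget $C_B$ the optimal intervention loads on the Brownian increments in a window of width of order $C_B^{-1/3}$ around the optimal date. After normalization it becomes independent of the heterogeneity, in contrast with the simple interventions of \cite{GGG,NT}.

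\medskip
Two classical tools enter the proofs. One is the spectral representation of an increasing family of projections, used in the theory of Gaussian processes by Hida \cite{Hida}. The other is the analysis of a quadratic form on a ball, including the ``hard case'' of Mor\'e and Sorensen \cite{MoS}.

\paragraph{Organization of the paper.} Section~\ref{sec:game} sets up the game and states the general bound. Section~\ref{sec:LQ} treats linear-quadratic games with memory, and Section~\ref{sec:state} treats games with state processes. The proofs are collected in Sections~\ref{sec:pf1}--\ref{sec:pf3}.

\section{The Underlying Game}\label{sec:game}

\subsection{The Graphon Game}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\mathbb P)$. All filtrations are indexed by $[0,T]$ and satisfy the usual conditions. We work with the real Hilbert spaces
\[
\cA:=L^2(\Omega\times[0,T]),\qquad \cH:=L^2([0,1]\times[0,T]),\qquad \cA^\infty:=L^2([0,1];\cA)=L^2(\Omega;\cH),
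\]
and write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of each. For a filtration $\G$, the closed subspace of $\cA$ formed by the $\G$-progressively measurable processes is denoted by $\cA_\G$.

The players $x\in[0,1]$ interact through a graphon, that is, a symmetric measurable function $W:[0,1]^2\to[0,1]$, which we assume is not a.e.\ zero. An action profile $a\in\cA^\infty$ produces the local aggregates
\[
(\bW a)^x:=\int_0^1W(x,y)a^y\,dy.
\]
On $L^2([0,1])$, the operator $\bW$ is compact and self-adjoint. Since $W\ge0$, its norm equals its largest eigenvalue $\lambda_1>0$. Player $x$ has utility $U(a^x,(\bW a)^x,\theta^x)$, where $U:\cA^3\to\R$. The heterogeneity profile $\theta$ lies in $L^2([0,1];\cA_\F)$ for a given filtration $\F=(\cF_t)$. Actions are restricted to a closed convex set $\cA^0\subset\cA$ that contains $0$.

\subsection{Interventions with Lotteries}

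\begin{definition}
A \emph{lottery} is a $\sigma$-algebra $\cD\subset\cF$ independent of $\cF_T$. A \emph{disclosure scheme} consists of a lottery $\cD$ and a family of filtrations $\G=(\G^x)_{x\in[0,1]}$ such that
\[
\cF_t\subset\cG^x_t\subset\cF_t\vee\cD\qquad\text{for all }t,x.
\]
It is \emph{public} if $\G^x$ does not depend on $x$. We set $\cA^\infty_\G:=\{a\in\cA^\infty: a^x\in\cA_{\G^x}\text{ for a.e. }x\}$.
\end{definition}

Three public schemes are of special interest. The scheme $\F$ uses no lottery. The scheme $\Fb:=(\cF_t\vee\cD)_t$ announces the outcome at time zero. For the third, we assume that $\Omega$ carries a fair sign $\xi\in\{-1,1\}$ independent of $\cF_T$. The scheme $\F^{[s]}$ reveals this coin at date $s$: its $\sigma$-algebras are $\cF_t$ for $t<s$ and $\cF_t\vee\sigma(\xi)$ for $t\ge s$.

\begin{remark}\label{rem:indep}
By independence, $L^2(\cF_t\vee\cD)=L^2(\cF_t)\otimes L^2(\cD)$. Hence $\Fb$ and $\F^{[s]}$ are right-continuous, and for square-integrable $Y$ the following hold.
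\begin{itemize}
\item[(i)] If $Y$ is $\cF_T$-measurable, then $\E[Y|\cG_t^x]=\E[Y|\cF_t]$.
\item[(ii)] If $Y$ is $\cF_t\vee\cD$-measurable, then $\E[Y|\cF_T]$ is $\cF_t$-measurable.
\end{itemize}
In particular, a scheme never tells a player anything about $\theta$.
\end{remark}

Given a budget $C_B>0$, the planner commits to a scheme $\G$ and to an intervention $\hat\theta\in\cA^\infty_\G$ with $\|\hat\theta\|^2\le C_B$. Both are known to the players, whose strategies are open-loop.

\begin{definition}
A profile $a\in\cA_\G^\infty$ is a \emph{Nash equilibrium} for $(\G,\hat\theta)$ if, for a.e.\ $x$, the action $a^x$ maximizes $U(\cdot,(\bW a)^x,\theta^x+\hat\theta^x)$ over $\cA^0\cap\cA_{\G^x}$. Its average welfare is
\[
\cT(a,\hat\theta):=\int_0^1U\big(a^x,(\bW a)^x,\theta^x+\hat\theta^x\big)\,dx.
\]
The \emph{value} $V_\G$ is the supremum of $\cT(a,\hat\theta)$ over all interventions within the budget and all their equilibria.
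\end{definition}

For a public scheme, $V_\G$ is the value of the graphon intervention problem of \cite[Section~3]{NT} on the filtration $\G$. We write $\Vp$ for the supremum of $V_\G$ over all public schemes.

\subsection{A Sharp Bound on the Value of Surprise}

\begin{assumption}\label{ass:U}
There is an equivalent Hilbert norm $|\cdot|$ on $\cA$ with respect to which the following hold.
\begin{itemize}
\item[(i)] $U(\tilde a,\tilde z,\tilde\theta)$ is continuously G\^ateaux differentiable in $\tilde a$, and $U+\frac{\alpha_U}2|\tilde a|^2$ is concave in $\tilde a$ for some $\alpha_U>0$. The gradient $\nabla_{\tilde a}U$ is Lipschitz in $\tilde z$ and $\tilde\theta$ with constants $\ell_U$ and $\ell_\theta$.
\item[(ii)] $\rho:=\ell_U\lambda_1/\alpha_U<1$.
\item[(iii)] There are no pure externalities: $U(0,\tilde z,\tilde\theta)=0$ for all $\tilde z,\tilde\theta$.
\end{itemize}
\end{assumption}

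For $|\cdot|=\|\cdot\|$, parts (i) and (ii) are the conditions on $U$ in \cite[Theorem~2.9]{NT}. Some condition like (iii) is needed for any bound in terms of $\rho$, since adding a function of $\tilde z$ to $U$ changes the welfare but neither $\rho$ nor the equilibria.

\begin{theorem}\label{thm:bound}
\begin{itemize}
\item[(i)] Let Assumption~\ref{ass:U} hold, and let $a$ be a Nash equilibrium for $(\G,\hat\theta)$, where $\G$ is any disclosure scheme. Then $(\Fb,\hat\theta)$ has a unique Nash equilibrium $\bar a$, and
\[
\cT(\bar a,\hat\theta)\ge(1-\rho^2)\,\cT(a,\hat\theta).
\]
In particular, $V_\G\le V_{\Fb}/(1-\rho^2)$.
\item[(ii)] Let $\F$ be trivial, $\theta=0$ and $\cA^0=\cA$. For every $W$ and every $\rho\in(0,1)$, there is a utility satisfying Assumption~\ref{ass:U} with this $\rho$ and $|\cdot|=\|\cdot\|$ such that, for every budget,
\[
V_{\F^{[T/2]}}=\frac{V_{\Fb}}{1-\rho^2}=\frac{V_\F}{1-\rho^2}>0.
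\]
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:bound} in Section~\ref{sec:pf1}. Part (i) compares the two schemes at the same intervention, so it does not depend on the form of the budget constraint.

\section{The Linear-Quadratic Case}\label{sec:LQ}

\paragraph{Model setup.}
Let $\cA^0=\cA$ and
\begin{equation}\label{eq:U}
U(\tilde a,\tilde z,\tilde\theta)=\ip{\tilde a}{\tilde\theta+\bK\tilde z}-\tfrac12\ip{\tilde a}{\bA\tilde a}+\tfrac12\ip{\tilde z}{\bC\tilde z}.
\end{equation}
Here $\bA,\bK,\bC$ are bounded operators on $L^2([0,T])$, applied path by path, and $\bA,\bC$ are self-adjoint. This covers the Volterra operators of \cite{ANV,NTm} as well as pure delays. The three operators act on $t$ and $\bW$ acts on $x$, so all of them act on $\cH$ and on $\cA^\infty$. Set
\[
\bM:=\bA-\bW\bK,\qquad \bN:=\tfrac12(\bA+\bW^2\bC).
\]

\begin{assumption}\label{ass:coercive}
There is $c_0>0$ such that $\ip f{\bM f}\ge c_0\|f\|^2$ for all $f\in\cH$.
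\end{assumption}

Since $0$ is in the spectrum of $\bW$, this implies $\bA\ge c_0\bI$, so each player's problem is strongly concave. Put $\eta:=\theta+\hat\theta$. A profile $a\in\cA^\infty_\G$ is an equilibrium if and only if $(\bM a-\eta)^x\perp\cA_{\G^x}$ for a.e.\ $x$. Every equilibrium therefore satisfies
\begin{equation}\label{eq:foc}
\bM a-\eta\perp\cA^\infty_\G,
\end{equation}
and for public schemes \eqref{eq:foc} is also sufficient. Testing \eqref{eq:foc} with $a$ gives
\begin{equation}\label{eq:welfare}
\cT(a,\hat\theta)=\ip a{\bN a}.
\end{equation}

\paragraph{Spectral properties.}
Let $\bP_s$ denote multiplication by $1_{[s,T]}(t)$, and let $\cH_s:=\bP_s\cH$. For $f\in\cH$, let $\bR_sf$ be the unique $u\in\cH_s$ with $\bP_s\bM u=\bP_sf$, which exists by the Lax--Milgram theorem. It is the equilibrium response to a change $f$ in incentives that is first learned at date $s$. Such truncated inverses also appear in the equilibrium formulas of \cite{ANV,NTm}. Define
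\begin{equation}\label{eq:g}
\bH_s:=\bR_s^*\bN\bR_s,\qquad g(s):=\max\sigma(\bH_s),\qquad \gamma^*:=\sup_{0\le s\le T}g(s)<\infty.
\end{equation}
Then $g(T)=0$, and for $s<T$,
\begin{equation}\label{eq:g2}
g(s)=\sup_{0\ne u\in\cH_s}\frac{\ip u{\bN u}}{\|\bP_s\bM u\|^2}>0.
\end{equation}
To see the positivity, take $u=e\otimes f$ with $\|e\|=1$ and $\|\bW e\|$ small.

\begin{definition}
The set $S_\G$ of \emph{news dates} of a public scheme $\G$ consists of $0$ and all $s\in(0,T]$ such that $t\mapsto\cG_t$ is not constant on any neighborhood of $s$ in $[0,T]$. We put $\gamma_\G:=\sup_{s\in S_\G}g(s)$.
\end{definition}

The set $S_\G$ is compact. Remark~\ref{rem:indep} gives
\begin{equation}\label{eq:S}
S_\F\subset S_\G,\qquad S_{\Fb}=S_\F,\qquad S_{\F^{[s]}}=S_\F\cup\{s\}.
\end{equation}

For a public scheme $\G$ and $\eta\in\cA_\G^\infty$, let $m^\eta_s:=\E[\eta|\cG_s]$. This $\cH$-valued martingale is the forecast of the whole profile at date $s$. For a strongly continuous family $(\Phi_s)$ of bounded operators on $\cH$, set
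\begin{equation}\label{eq:int}
\int_{[0,T]}\Phi_s\,dm^\eta_s:=\Phi_0m_0^\eta+\lim\sum_k\Phi_{t_k}\big(m^\eta_{t_{k+1}}-m^\eta_{t_k}\big).
\end{equation}
The limit is taken in $\cA^\infty$ along partitions with vanishing mesh, and exists by Lemma~\ref{lem:rep}. By Remark~\ref{rem:indep}(i), $m^\theta$ is the same for all public schemes. For $\mu>\gamma_\F$, define
\begin{equation}\label{eq:cand}
\vartheta_\mu:=\int_{[0,T]}\bH_s(\mu-\bH_s)^{-1}dm_s^\theta,\qquad
\Gamma(\mu):=\|\vartheta_\mu\|^2,\qquad
D(\mu):=\mu\big(C_B+\ip\theta{\vartheta_\mu}\big).
\end{equation}
Only dates in $S_\F$ contribute to this integral. Formally, the integrand is $\varphi(\bH_s)$ with $\varphi(u)=u/(\mu-\min\{u,\gamma_\F\})$. We will see that $\Gamma$ is nonincreasing, and we let $\Gamma(\gamma_\F)\in[0,\infty]$ be its limit at $\gamma_\F$. If this limit is finite, then $\vartheta_\mu$ and $D(\mu)$ also extend to $\mu=\gamma_\F$ by continuity.

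\paragraph{Optimal interventions.}

\begin{theorem}\label{thm:LQ}
Let Assumption~\ref{ass:coercive} hold, let $\G$ be a public scheme, and write $\gamma=\gamma_\G$. Every intervention $\hat\theta$ has the unique Nash equilibrium $\int_{[0,T]}\bR_s\,dm_s^{\theta+\hat\theta}$, and
\begin{equation}\label{eq:dual}
V_\G=\inf_{\mu>\gamma}D(\mu).
\end{equation}
\begin{itemize}
\item[(i)] If $C_B\le\Gamma(\gamma)$, there is a unique $\mu\ge\gamma$ with $\Gamma(\mu)=C_B$. The unique optimal intervention is $\vartheta_\mu$, and $V_\G=D(\mu)$.
\item[(ii)] If $C_B>\Gamma(\gamma)$, then $V_\G=D(\gamma)$. The optimal interventions, if any, are exactly the profiles $\vartheta_\gamma+\zeta$ with $\zeta\in\cA_\G^\infty$ and
\[
\|\zeta\|^2=C_B-\Gamma(\gamma),\qquad\int_{[0,T]}(\gamma-\bH_s)\,dm_s^\zeta=0.
\]
For each such $\zeta$, the measure on $[0,T]$ with distribution function $s\mapsto\|m_s^\zeta\|^2$ is carried by $\{s:g(s)=\gamma\}$.
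\end{itemize}
\end{theorem}

Thus a public lottery affects the value only through the number $\gamma_\G$.

\begin{corollary}\label{cor:phase}
Let Assumption~\ref{ass:coercive} hold. Then $V_{\Fb}=V_\F$ for every lottery, and
\[
\Vp=\sup_{0\le s<T}V_{\F^{[s]}}=\inf_{\mu>\gamma^*}D(\mu).
\]
Moreover,
\[
\Vp>V_\F\quad\Longleftrightarrow\quad\gamma^*>\gamma_\F\ \text{ and }\ C_B>\Gamma(\gamma^*).
\]
If $C_B>\Gamma(\gamma^*)$ and $\bH_sv=\gamma^*v$ for a date $s$ and a unit vector $v\in\cH$, then $\Vp$ is attained under $\F^{[s]}$ by
\begin{equation}\label{eq:coin}
\bar\theta=\vartheta_{\gamma^*}+\sqrt{C_B-\Gamma(\gamma^*)}\;\xi\,v.
\end{equation}
\end{corollary}

When $\gamma^*>\gamma_\F$, the critical budget $\Gamma(\gamma^*)$ is finite for every $\theta$. In a deterministic game, where $\F$ is trivial, the condition reads $\sup g>g(0)$, and the critical budget is $\|\bH_0(\gamma^*-\bH_0)^{-1}\theta\|^2$.

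\begin{remark}\label{rem:none}
Let $\bA=\bI$ and $\bC=0$. For $\bK=\beta\bI$ we have $\bH_s=\frac12(\bI-\beta\bW)^{-2}\bP_s$. Then \eqref{eq:cand} is the rescaling of principal components in \cite[Theorem~4.11]{NT} with $w=\frac12$, and $g$ is constant on $[0,T)$. Hence no public lottery pays in that model. More generally, $g$ is nonincreasing, with the same consequence, in two cases. If $\bK$ is self-adjoint, then $(2g(s))^{-1/2}$ is the infimum of $\ip u{\bM u}$ over unit vectors of $\cH_s$. If $\bK$ is causal, meaning that $\bK\cH_s\subset\cH_s$ for all $s$, then $\bP_s$ can be dropped from \eqref{eq:g2}.
\end{remark}

\begin{proposition}\label{prop:ratio}
Let Assumption~\ref{ass:coercive} hold with $\bC=0$ and $\rho:=\lambda_1\|\bA^{-1/2}\bK\bA^{-1/2}\|<1$.
\begin{itemize}
\item[(i)] Every disclosure scheme satisfies $V_\G\le V_\F/(1-\rho^2)$.
\item[(ii)] If $\bK$ is self-adjoint and nonnegative definite, then $\Vp\le\big(1+\frac{\rho^2}{4(1-\rho)}\big)V_\F$.
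\end{itemize}
For every $W$ and every $\rho\in(0,1)$, each of the two constants is attained by a game with trivial $\F$ and $\theta=0$.
\end{proposition}

Section~\ref{sec:pf2} contains the proofs of these three results.

\section{Games with State Processes}\label{sec:state}

\paragraph{Model setup.}
Let $\bL$ be a compact operator from $L^2([0,T])$ to a Hilbert space $\mathcal Y$. We regard $X=\bL\tilde a$ as a player's state and $Z=\bL\tilde z$ as the aggregate state of the player's neighbors. For instance, $X$ may be the path of a controlled linear differential or Volterra equation, or its terminal value. Let $\cA^0=\cA$ and
\begin{equation}\label{eq:Ustate}
U(\tilde a,\tilde z,\tilde\theta)=\ip{\tilde a}{\tilde\theta+\beta\tilde z}-\tfrac12\|\tilde a\|^2+\E\Big[\kappa\ip XZ_{\mathcal Y}-\tfrac12\|X\|_{\mathcal Y}^2\Big].
\end{equation}
This is \eqref{eq:U} with $\bA=\bI+\bJ$, $\bK=\beta\bI+\kappa\bJ$ and $\bC=0$, where $\bJ:=\bL^*\bL$. Let $\lambda_*:=\max\sigma(\bW)$ if $\kappa>0$, and $\lambda_*:=\min\sigma(\bW)$ if $\kappa<0$.

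\begin{assumption}\label{ass:state}
We have $\kappa\ne0$, $\beta\kappa\ge0$, $b:=\beta\lambda_*<1$ and $r:=\kappa\lambda_*<1$.
\end{assumption}

Under this assumption $\beta\lambda\le b$ and $\kappa\lambda\le r$ for all $\lambda\in\sigma(\bW)$. In particular $b,r\ge0$, and
\begin{equation}\label{eq:Mlow}
\bM=(\bI-\beta\bW)+(\bI-\kappa\bW)\bJ\ \ge\ (1-b)\bI+(1-r)\bJ,
\end{equation}
so Assumption~\ref{ass:coercive} holds. Let $j_1(s)\ge j_2(s)\ge\dots\ge0$ be the eigenvalues of $\bJ_s:=\bP_s\bJ\bP_s$ on $L^2([0,T])$, counted with multiplicity, and set
\[
j^*:=\frac{2r-b-1}{1-r},\qquad S^*:=\{s\in[0,T]: j^*\text{ is an eigenvalue of }\bJ_s\}.
\]

\paragraph{Optimal dates.}

\begin{theorem}\label{thm:state}
Let $U$ be given by \eqref{eq:Ustate}, and let Assumption~\ref{ass:state} hold.
\begin{itemize}
\item[(i)] Every disclosure scheme, public or not, satisfies $V_\G\le\Vp$.
\item[(ii)] If $j^*\notin(0,\|\bJ\|)$, then $\Vp=V_\F$ for every budget.
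\item[(iii)] If $0<j^*<\|\bJ\|$, then $S^*$ is nonempty, it is the set of maximizers of $g$, and
\[
\gamma^*=\frac1{8(r-b)(1-r)}.
\]
Some scheme has a value larger than $V_\F$ if and only if $S^*\cap S_\F=\emptyset$ and $C_B>\Gamma(\gamma^*)$. In that case, the intervention \eqref{eq:coin} under $\F^{[s]}$ is optimal among all schemes, for any $s\in S^*$ and any unit vector $v=e\otimes f$ with $\bW e=\lambda_*e$ and $\bJ_sf=j^*f$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pf3}. For $\beta=0$, the condition $j^*>0$ reads $r>1/2$. The same threshold appears in the static model of Morris and Shin \cite{MS}, as a necessary condition for public information to be harmful.

\begin{example}\label{ex:main}
Let $\beta=0$, $\kappa>0$ and $\frac12<r<1$, so that $j^*=(2r-1)/(1-r)$. Fix $q>0$.
\begin{itemize}
\item[(i)] \emph{Terminal payoffs.} Let $\bL\tilde a=\sqrt q\int_0^T\tilde a_t\,dt$. Then $j_1(s)=q(T-s)$ and $j_2\equiv0$. If $qT>j^*$, the unique optimal date is $T-j^*/q$, and $v$ is a subsidy at a constant rate from that date on. Suppose that $\F$ is trivial, $\theta=0$ and $qT\ge(2r-1)/(1-r)^2$. The last condition says that $1+qT\le(1+(1-r)qT)^2$, so $g(0)=\frac12$ by \eqref{eq:gstate}. Therefore
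\begin{equation}\label{eq:gain}
\frac{\Vp}{V_\F}=\frac{\gamma^*}{g(0)}=\frac1{4r(1-r)}.
\end{equation}
For $r=0.9$, one coin multiplies the optimal welfare of this deterministic Markovian game by $25/9$. Players who foresee a subsidy offset it beforehand, which keeps their terminal states small and deprives their neighbors of the spillover. A subsidy of unknown sign cannot be offset in advance.
\item[(ii)] \emph{Running payoffs.} Let $\bL\tilde a=\sqrt q\int_0^\cdot\tilde a_t\,dt\in L^2([0,T])$. The singular values of the integration operator give $j_k(s)=q(T-s)^2/((k-\frac12)\pi)^2$. The optimal dates are the nonnegative terms of the arithmetic progression
\[
T-\big(k-\tfrac12\big)\pi\sqrt{j^*/q},\qquad k=1,2,\dots
\]
\end{itemize}
\end{example}

\begin{remark}
Pure externalities can change the answer. Let $\beta=0$ and subtract $\frac{\kappa^2}2\E\|Z\|_{\mathcal Y}^2$ from \eqref{eq:Ustate}, which gives the tracking cost $\frac12\E\|X-\kappa Z\|_{\mathcal Y}^2$. The numerator in \eqref{eq:h} becomes $1+(1-\kappa^2\lambda^2)j$, which is at most $(1+(1-\kappa\lambda)j)^2$. Hence $g=\frac12$ on $[0,T)$, and no public lottery pays.
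\end{remark}

\begin{remark}
Theorem~\ref{thm:state}(i) does not extend to all utilities \eqref{eq:U}. Let $W\equiv1$, $\bA=\bI$, $\bC=0$, $\theta=0$ and $\bK=3\bS-\bI$, where
\begin{equation}\label{eq:shift}
(\bS f)(t):=f(t-T/2)\,1_{\{t\ge T/2\}}.
\end{equation}
With respect to the two halves of $[0,T]$, the operator $\bI-\lambda\bK$ is a triangular $2\times2$ matrix with diagonal entries $1+\lambda$ and off-diagonal entry $-3\lambda$. It is coercive for $\lambda\in[0,1]$, and its smallest singular value $\tau_\lambda$ solves $\tau(\tau+3\lambda)=(1+\lambda)^2$. Thus $\tau_0=\tau_1=1$ and $\tau_{1/2}<1$. Since $\sigma(\bW)=\{0,1\}$ and $\bK$ is causal, $\Vp=C_B/2$ by Remark~\ref{rem:none}.

Now show $\xi$ at time zero to the players $x\le\frac12$ only. Then $a^x=\xi f1_{\{x\le1/2\}}$ is an equilibrium for $\hat\theta=(\bI-\frac12\bK)a$, and a suitable $f$ gives the larger welfare $C_B/(2\tau_{1/2}^2)$. This resembles the gains from partial publicity in \cite{CH,Mur}. We do not determine the best private scheme for general utilities \eqref{eq:U}.
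\end{remark}

\paragraph{Large budgets.}
If $\F$ carries a Brownian motion, every date is a news date and a lottery adds nothing. The next result shows that the planner then produces the surprise from the noise at hand.

\begin{assumption}\label{ass:brown}
\begin{itemize}
\item[(i)] We have $j_2(0)<j^*<j_1(0)$, and $j_1$ has a negative derivative at a date $s^*$ with $j_1(s^*)=j^*$. The eigenvalue $\lambda_*$ of $\bW$ is simple.
\item[(ii)] We have $\theta=\E[\theta]+\int_0^T\phi_s\,dB_s$, where $B$ is a scalar $\F$-Brownian motion and $\phi:[0,T]\to\cH$ is deterministic and continuous with $\phi_s\in\cH_s$.
\item[(iii)] For a unit vector $v=e\otimes f$ with $\bW e=\lambda_*e$ and $\bJ_{s^*}f=j^*f$, we have $d:=\ip{\phi_{s^*}}v>0$.
\end{itemize}
\end{assumption}

For instance, this holds in Example~\ref{ex:main}(i) if $qT>j^*$, $W\equiv1$ and $\theta_t^x=B_t$.

\begin{theorem}\label{thm:brown}
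Let $U$ be given by \eqref{eq:Ustate}, and let Assumptions~\ref{ass:state} and \ref{ass:brown} hold. For every budget there is a unique optimal intervention $\bar\theta$ under $\F$, and no disclosure scheme does better. Set
\[
\chi:=\frac{|j_1'(s^*)|}{2(1+j^*)},\qquad
\delta:=\Big(\frac{\pi d^2}{2\chi^4C_B}\Big)^{1/3},\qquad
\xi_\delta:=\sqrt{\frac2{\pi\delta}}\int_0^T\frac{dB_s}{1+(s-s^*)^2/\delta^2}.
\]
As $C_B\to\infty$,
\[
\Big\|\frac{\bar\theta}{\sqrt{C_B}}-\xi_\delta\,v\Big\|\to0,\qquad
V_\F=\gamma^*C_B+3\gamma^*\Big(\frac{\pi d^2}{2\chi}\Big)^{2/3}C_B^{1/3}+o\big(C_B^{1/3}\big).
\]
Moreover, $(\xi_\delta,B)$ converges in law to $(\xi_0,B)$, where $\xi_0$ is a standard normal variable independent of $B$.
\end{theorem}

This theorem is also proved in Section~\ref{sec:pf3}.

\begin{remark}
Without memory, the optimal intervention for a large budget is close to a fixed principal component of $\theta$, suitably scaled \cite[Propositions~4.14 and 4.16]{NT}. In Theorem~\ref{thm:brown} the extreme eigenfunction $e$ still selects the players. However, $\bar\theta/\sqrt{C_B}$ tends weakly to zero, and in the limit nothing is spent before $s^*$.
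\end{remark}

\section{Proofs of the Results in Section~\ref{sec:game}}\label{sec:pf1}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
(i) For $u\in\cA^\infty$, write $|u|^2:=\int_0^1|u^x|^2dx$. Since $|(\bW u)^x|\le\int_0^1W(x,y)|u^y|\,dy$, we have
\begin{equation}\label{eq:Wnorm}
|\bW u|\le\lambda_1|u|.
\end{equation}
Put $\eta=\theta+\hat\theta$. We obtain $\bar a$ by the contraction argument of \cite{PO,NT}. The continuous, strongly concave function $U(\cdot,\tilde z,\tilde\theta)$ has a unique maximizer $\mathsf b(\tilde z,\tilde\theta)$ on $\cA^0\cap\cA_{\Fb}$. Adding the variational inequalities for two such maximizers gives
\[
\alpha_U\big|\mathsf b(\tilde z,\tilde\theta)-\mathsf b(\tilde z',\tilde\theta')\big|\le\ell_U|\tilde z-\tilde z'|+\ell_\theta|\tilde\theta-\tilde\theta'|.
\]
By \eqref{eq:Wnorm}, the map $u\mapsto(\mathsf b((\bW u)^x,\eta^x))_x$ is a $\rho$-contraction of $\cA^\infty$. Its fixed point is the unique equilibrium $\bar a$.

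Let $z=\bW a$ and $\bar z=\bW\bar a$. For a.e.\ $x$, the action $a^x$ is admissible under $\Fb$, and $0$ is admissible under $\G$. Optimality and strong concavity therefore give
\begin{align}
U(\bar a^x,\bar z^x,\eta^x)&\ge U(a^x,\bar z^x,\eta^x)+\tfrac{\alpha_U}2|\bar a^x-a^x|^2,\label{eq:p1}\\
U(a^x,z^x,\eta^x)&\ge\tfrac{\alpha_U}2|a^x|^2.\label{eq:p2}
\end{align}
Concavity also gives $U(a^x,z^x,\eta^x)\le|\nabla_{\tilde a}U(0,z^x,\eta^x)|\,|a^x|$, so $\cT(a,\hat\theta)$ is finite, and likewise for $\bar a$. By Assumption~\ref{ass:U}(iii), we may compute $U$ by integrating its gradient along the segment from $0$ to $a^x$. This yields
\begin{equation}\label{eq:p3}
U(a^x,\bar z^x,\eta^x)\ge U(a^x,z^x,\eta^x)-\ell_U|a^x|\,|\bar z^x-z^x|.
\end{equation}
Insert \eqref{eq:p3} into \eqref{eq:p1}, integrate in $x$, and use the Cauchy--Schwarz inequality and \eqref{eq:Wnorm}:
\[
\cT(\bar a,\hat\theta)-\cT(a,\hat\theta)\ge-\alpha_U\rho\,|a|\,|\bar a-a|+\tfrac{\alpha_U}2|\bar a-a|^2\ge-\rho^2\,\tfrac{\alpha_U}2|a|^2.
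\]
By \eqref{eq:p2}, the right-hand side is at least $-\rho^2\cT(a,\hat\theta)$.

(ii) With $\bS$ from \eqref{eq:shift}, let $\boldsymbol\Sigma:=\bS-\bS^*$. Since $\bS^2=0$ and $\bS\bS^*+\bS^*\bS=\bI$, we have $\boldsymbol\Sigma^*=-\boldsymbol\Sigma$ and $\boldsymbol\Sigma^2=-\bI$. Take the utility \eqref{eq:U} with
\[
\bA=\bI,\qquad\bC=0,\qquad\bK=\frac\rho{\lambda_1}\Big(\rho\bI+\sqrt{1-\rho^2}\,\boldsymbol\Sigma\Big).
\]
The operator in brackets is orthogonal, so $\alpha_U=1$ and $\ell_U=\rho/\lambda_1$. Moreover,
\begin{equation}\label{eq:MM}
\bM^*\bM=(1-\rho^2)\bI+\rho^2(\bI-\bW/\lambda_1)^2.
\end{equation}
The filtrations $\F$ and $\Fb$ are constant, so for them \eqref{eq:foc} reads $\bM a=\hat\theta$. By \eqref{eq:welfare}, the welfare is $\frac12\|a\|^2$. Hence \eqref{eq:MM} gives $V_\F=V_{\Fb}=C_B/(2(1-\rho^2))$.

Now take a unit vector $v=e\otimes f$ with $\bW e=\lambda_1e$ and $f$ supported in $[T/2,T]$. Under $\F^{[T/2]}$, put $\hat\theta=\sqrt{C_B}\,\xi v$ and $a=\hat\theta/(1-\rho^2)$. Then
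\[
\bM a-\hat\theta=-\rho\sqrt{1-\rho^2}\,\boldsymbol\Sigma a.
\]
This process has mean zero and is supported in $[0,T/2)$, where all adapted processes are deterministic. So \eqref{eq:foc} holds, and $a$ is an equilibrium with welfare $C_B/(2(1-\rho^2)^2)$. By (i), no intervention does better.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:LQ}}\label{sec:pf2}

The first lemma sorts the randomness of a profile by the date at which it is revealed. Adaptedness then becomes a condition on supports.

\begin{lemma}\label{lem:rep}
Let $\G$ be a public scheme. There are finite Borel measures $(\pi_i)_{i\in I}$ on $[0,T]$, the union of whose supports is a dense subset of $S_\G$, and a unitary map
\[
L^2(\Omega,\cG_T;\cH)\to\bigoplus_{i\in I}L^2(\pi_i;\cH),\qquad\eta\mapsto(\eta_i)_{i\in I},
\]
with the following properties.
\begin{itemize}
\item[(i)] $\E[\eta|\cG_t]$ corresponds to $1_{[0,t]}(s)\eta_i(s)$. If $\Phi$ is a bounded operator on $\cH$, then $\Phi\eta$ corresponds to $\Phi\eta_i(s)$.
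\item[(ii)] The limit in \eqref{eq:int} exists, and the integral corresponds to $\Phi_s\eta_i(s)$.
\item[(iii)] $\eta\in\cA_\G^\infty$ if and only if $\eta_i(s)\in\cH_s$ for all $i$ and $\pi_i$-a.e.\ $s$.
\end{itemize}
\end{lemma}

\begin{proof}
On $L^2(\Omega,\cG_T)$, let $E_t:=\E[\,\cdot\,|\cG_{t\wedge T}]$ for $t\ge0$, and $E_t:=0$ for $t<0$. These orthogonal projections are increasing and strongly right-continuous, and $E_T$ is the identity. They form the spectral family of the bounded self-adjoint operator $\int t\,dE_t$. Its spectrum is the set of points near which $E$ is not constant, namely $S_\G$.

By the spectral theorem, a decomposition into cyclic subspaces identifies $L^2(\Omega,\cG_T)$ with a sum $\bigoplus_iL^2(\pi_i)$ on which $E_t$ is multiplication by $1_{[0,t]}$; see \cite[Section~VII.2]{RS}. The spectrum is then the closure of the union of the supports. The index set may be uncountable, but each vector has only countably many nonzero components. Taking the tensor product with $\cH$ gives (i).

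By (i), the approximating sum in \eqref{eq:int}, with its initial term, corresponds to $\Phi_{t_k}\eta_i(s)$ for $s\in(t_k,t_{k+1}]$ and to $\Phi_0\eta_i(0)$ for $s=0$. The family $(\Phi_s)$ is uniformly bounded, so (ii) follows by dominated convergence.

For (iii), we first note that
\begin{equation}\label{eq:adapted}
\eta\in\cA^\infty_\G\quad\Longleftrightarrow\quad(\bI-\bP_t)\eta\ \text{ is $\cG_t$-measurable for every }t.
\end{equation}
Necessity is clear. For sufficiency, the moving averages $n\int_{(t-1/n)^+}^t\eta_u\,du$ are continuous and adapted, and they converge to $\eta$ in $\cA^\infty$.

By (i), the right-hand side of \eqref{eq:adapted} says that, for every $t$ and $i$, we have $(\bI-\bP_t)\eta_i(s)=0$ for $\pi_i$-a.e.\ $s>t$. Letting $t\uparrow s$ along the rationals gives $\eta_i(s)\in\cH_s$ for a.e.\ $s>0$, and for $s=0$ there is nothing to prove. The converse holds because $\cH_s\subset\cH_t$ for $t<s$.
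\end{proof}

\begin{lemma}\label{lem:H}
Let Assumption~\ref{ass:coercive} hold, and let $\G$ be public. The families $(\bR_s)$ and $(\bH_s)$ are strongly continuous. For $\eta=\theta+\hat\theta$, the unique equilibrium is $a=\int_{[0,T]}\bR_s\,dm_s^\eta$, and
\[
\cT(a,\hat\theta)=\ip\eta{\bH_\G\eta},\qquad\text{where }\ \bH_\G\eta:=\int_{[0,T]}\bH_s\,dm^\eta_s.
\]
The operator $\bH_\G$ is bounded and self-adjoint on $\cA_\G^\infty$, and $\max\sigma(\bH_\G)=\gamma_\G>0$.
\end{lemma}

\begin{proof}
The operators $\bM_s:=\bP_s\bM\bP_s+\bI-\bP_s$ and their adjoints are strongly continuous in $s$ and coercive with constant $\min\{c_0,1\}$. The identity $\bM_t^{-1}-\bM_s^{-1}=\bM_t^{-1}(\bM_s-\bM_t)\bM_s^{-1}$, and its analogue for the adjoints, show that their inverses are strongly continuous. Hence so are $\bR_s=\bM_s^{-1}\bP_s$, $\bR_s^*$ and $\bH_s$. Note that $\bH_s=\bP_s\bH_s\bP_s$.

By Lemma~\ref{lem:rep}(iii), the orthogonal projection onto $\cA_\G^\infty$ corresponds to multiplication by $\bP_s$. So \eqref{eq:foc} is equivalent to $\bP_s\bM a_i(s)=\eta_i(s)$ with $a_i(s)\in\cH_s$, that is, to $a_i(s)=\bR_s\eta_i(s)$. By \eqref{eq:welfare},
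\[
\cT(a,\hat\theta)=\sum_i\int\ip{\eta_i(s)}{\bH_s\eta_i(s)}\,\pi_i(ds)=\ip\eta{\bH_\G\eta}.
\]
Since every $\pi_i$ is carried by $S_\G$, we have $\max\sigma(\bH_\G)\le\gamma_\G$.

Conversely, let $s\in S_\G\setminus\{T\}$, and let $f\in\cH$ be a unit vector with $\ip f{\bH_sf}>0$. For each neighborhood $O$ of $s$, choose $i$ with $\pi_i(O)>0$. Let $\zeta$ have the single nonzero component $\zeta_i(t)=\pi_i(O)^{-1/2}1_O(t)\bP_tf$. Then $\zeta\in\cA_\G^\infty$ and $\|\zeta\|\le1$, and $\ip\zeta{\bH_\G\zeta}\to\ip f{\bH_sf}$ as $O$ shrinks to $s$. Thus $\max\sigma(\bH_\G)\ge g(s)$. Since $g(0)>0=g(T)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LQ}]
The formula for the equilibrium is part of Lemma~\ref{lem:H}. Write $\bH=\bH_\G$. The martingale $m^\theta$ is locally constant outside $S_\F$, so each $\theta_i$ vanishes $\pi_i$-a.e.\ outside $S_\F$. By Lemma~\ref{lem:rep}, it follows that $\vartheta_\mu\in\cA_\G^\infty$ and
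\begin{equation}\label{eq:res}
(\mu-\bH)\vartheta_\mu=\bH\theta.
\end{equation}
Let $\nu$ be the spectral measure of $\bH$ at $\theta$. For $\mu>\gamma$, equation \eqref{eq:res} gives
\begin{equation}\label{eq:GD}
\Gamma(\mu)=\int\frac{u^2}{(\mu-u)^2}\,\nu(du),\qquad
D(\mu)=\mu C_B+\int\frac{\mu u}{\mu-u}\,\nu(du),\qquad
D'(\mu)=C_B-\Gamma(\mu).
\end{equation}
So $\vartheta_\mu$ is continuous on $(\gamma,\infty)$, and there $\Gamma$ either vanishes identically or decreases strictly to zero.

Suppose that $\Gamma$ has a finite limit at $\gamma$. As $\gamma>0$, this forces $\nu(\{\gamma\})=0$. Since $|u/(\mu-u)|\le|u/(\gamma-u)|$ for $u<\gamma$, dominated convergence shows that $\vartheta_\mu$ converges in norm as $\mu\downarrow\gamma$. The limit is orthogonal to $\ker(\gamma-\bH)$ and satisfies \eqref{eq:res} with $\mu=\gamma$. For $\G=\F$, this justifies the conventions after \eqref{eq:cand}. For general $\G$, the limits of $\vartheta_\mu$ and $\Gamma(\mu)$ are therefore $\vartheta_\gamma$ and $\Gamma(\gamma)$.

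Let $\mu\ge\gamma$ with $\Gamma(\mu)<\infty$. Expanding and using \eqref{eq:res}, we find for every $\hat\theta\in\cA^\infty_\G$ that
\begin{equation}\label{eq:key}
\ip{\theta+\hat\theta}{\bH(\theta+\hat\theta)}
=D(\mu)-\mu\big(C_B-\|\hat\theta\|^2\big)-\ip{\hat\theta-\vartheta_\mu}{(\mu-\bH)(\hat\theta-\vartheta_\mu)}.
\end{equation}
Hence $V_\G\le D(\mu)$. An intervention within the budget attains $D(\mu)$ if and only if
\begin{equation}\label{eq:eqcase}
\|\hat\theta\|^2=C_B\qquad\text{and}\qquad\hat\theta-\vartheta_\mu\in\ker(\mu-\bH).
\end{equation}

(i) Since $0<C_B\le\Gamma(\gamma)$, there is a unique $\mu\ge\gamma$ with $\Gamma(\mu)=C_B$, and $\vartheta_\mu$ satisfies \eqref{eq:eqcase}. It is the only solution, because $\vartheta_\mu\perp\ker(\mu-\bH)$.

(ii) Choose unit vectors $\zeta_n\in\cA_\G^\infty$ with $\ip{\zeta_n}{(\gamma-\bH)\zeta_n}\to0$. Since $\|\vartheta_\gamma\|^2<C_B$, there are $t_n\in[0,2\sqrt{C_B}]$ with $\|\vartheta_\gamma+t_n\zeta_n\|^2=C_B$. By \eqref{eq:key} with $\mu=\gamma$, the welfare of these interventions tends to $D(\gamma)$. So $V_\G=D(\gamma)$. The description of the optimizers follows from \eqref{eq:eqcase} and $\vartheta_\gamma\perp\ker(\gamma-\bH)$.

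If $\zeta\in\ker(\gamma-\bH)$, then $\bH_s\zeta_i(s)=\gamma\zeta_i(s)$ and $g(s)\le\gamma$ for $\pi_i$-a.e.\ $s$. Therefore the measure $\sum_i\|\zeta_i(s)\|^2\pi_i(ds)$ is carried by $\{g=\gamma\}$. By Lemma~\ref{lem:rep}(i), its distribution function is $\|m_s^\zeta\|^2$.

In both cases \eqref{eq:dual} follows, since $D$ is right-continuous at $\gamma$ whenever $\Gamma(\gamma)<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
For $\gamma\ge\gamma_\F$, let $\Psi(\gamma):=\inf_{\mu>\gamma}D(\mu)$, so that $V_\G=\Psi(\gamma_\G)$ for public $\G$. The function $\Psi$ is nondecreasing, and it is continuous on $(\gamma_\F,\infty)$ because $D$ is. By \eqref{eq:S},
\[
\gamma_{\Fb}=\gamma_\F,\qquad\gamma_\G\le\gamma^*,\qquad\gamma_{\F^{[s]}}=\max\{\gamma_\F,g(s)\}.
\]
This gives $V_{\Fb}=V_\F$ and $\Vp=\sup_sV_{\F^{[s]}}=\Psi(\gamma^*)$.

If $\gamma^*=\gamma_\F$, then $\Vp=V_\F$. Let $\gamma^*>\gamma_\F$. By \eqref{eq:GD} with $\G=\F$, the function $D$ is convex and differentiable on $(\gamma_\F,\infty)$. Hence $\Psi(\gamma^*)>\Psi(\gamma_\F)$ if and only if $D'(\gamma^*)>0$, that is, $C_B>\Gamma(\gamma^*)$.

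Finally, $\bH_sv=\gamma^*v$ implies $v\in\cH_s$ and $\gamma_{\F^{[s]}}=\gamma^*$. The profile $\xi v$ is adapted to $\F^{[s]}$, and $m_t^{\xi v}=1_{\{t\ge s\}}\xi v$. Therefore $\int_{[0,T]}(\gamma^*-\bH_t)\,dm_t^{\xi v}=\xi(\gamma^*-\bH_s)v=0$, and Theorem~\ref{thm:LQ}(ii) shows that \eqref{eq:coin} is optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
(i) Use the norm $|\tilde a|^2:=\ip{\tilde a}{\bA\tilde a}$. The gradient of $U$ with respect to it is $\bA^{-1}(\tilde\theta+\bK\tilde z)-\tilde a$. So Assumption~\ref{ass:U} holds with $\alpha_U=1$ and $\ell_U=\|\bA^{-1/2}\bK\bA^{-1/2}\|$. The bound follows from Theorem~\ref{thm:bound}(i) and $V_{\Fb}=V_\F$. It is attained by the game in the proof of Theorem~\ref{thm:bound}(ii).

(ii) We use the argument behind Wielandt's inequality. Let $\G$ be public, and let $a$ and $\bar a$ be the equilibria for the same intervention under $\G$ and $\Fb$. Fix an orthonormal eigenbasis of $\bW$. For a basis vector $e$ with eigenvalue $\lambda$, let $u\in\cA_\G$ and $u+w\in\cA_{\Fb}$ be the coefficients of $a$ and $\bar a$ along $e$. Testing \eqref{eq:foc} for both equilibria with $e\otimes u$ and subtracting gives
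\[
\ip u{(\bA-\lambda\bK)w}=0.
\]
Put $t:=\rho\lambda/(2\lambda_1)$, so that $|t|\le\rho/2$. Since $0\le\lambda_1\bK\le\rho\bA$, the operator $\bA^{-1/2}(\lambda\bK-t\bA)\bA^{-1/2}$ has norm at most $|t|$. Hence
\[
|\ip u{\bA w}|=\frac{|\ip u{(\lambda\bK-t\bA)w}|}{1-t}\le p\,|u|\,|w|,\qquad p:=\frac\rho{2-\rho}.
\]
It follows that $|u+w|^2\ge|u|^2-2p|u||w|+|w|^2\ge(1-p^2)|u|^2$. Summing over the basis and using \eqref{eq:welfare}, we obtain $V_\F=V_{\Fb}\ge(1-p^2)V_\G$. This is the claim, because
\[
\frac1{1-p^2}=\frac{(2-\rho)^2}{4(1-\rho)}=1+\frac{\rho^2}{4(1-\rho)}.
\]

For equality we use Example~\ref{ex:main}(i), which does not rely on the present proposition. Take $r=1/(2-\rho)$ and $qT=(2r-1)/(1-r)^2$. Then $1+qT=r^2/(1-r)^2$, and
\[
\lambda_1\|\bA^{-1/2}\bK\bA^{-1/2}\|=\frac{r\,qT}{1+qT}=\frac{2r-1}r=\rho.
\]
The ratio \eqref{eq:gain} equals $(2-\rho)^2/(4(1-\rho))$.
\end{proof}

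\section{Proofs of the Results in Section~\ref{sec:state}}\label{sec:pf3}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
\emph{Step 1: the function $g$.} For $\lambda\in\sigma(\bW)$ and $j\ge0$, define
\begin{equation}\label{eq:h}
h(\lambda,j):=\frac{1+j}{2\big(1-\beta\lambda+(1-\kappa\lambda)j\big)^2},\qquad h(j):=h(\lambda_*,j).
\end{equation}
Let $s<T$. The compressions of $\bM$ and $\bN$ to $\cH_s=L^2([0,1])\otimes L^2([s,T])$ are $\bI-\beta\bW+(\bI-\kappa\bW)\bJ_s$ and $\frac12(\bI+\bJ_s)$. So $\bH_s$ is diagonal on $\cH_s$ in a product eigenbasis of $\bW$ and $\bJ_s$, with eigenvalues $h(\lambda,j)$. By Assumption~\ref{ass:state}, we have $h(\lambda,j)\le h(j)$, with strict inequality if $\lambda\ne\lambda_*$ and $j>0$. The spectrum of $\bJ_s$ contains $0$ and is the same on $L^2([s,T])$ as on $L^2([0,T])$. Therefore
\begin{equation}\label{eq:gstate}
g(s)=\max_{j\in\sigma(\bJ_s)}h(j),\qquad s<T.
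\end{equation}
Since $\bJ$ is compact, $s\mapsto\bJ_s$ is norm continuous. The right-hand side of \eqref{eq:gstate} is thus continuous on $[0,T]$. By the min-max principle, each $j_k$ is continuous and nonincreasing, and $j_1$ runs from $\|\bJ\|$ to $0$. Hence
\begin{equation}\label{eq:gamstar}
\gamma^*=\max_{0\le j\le\|\bJ\|}h(j).
\end{equation}
From $1-b+(1-r)j=(1-r)(2+j+j^*)$ we see that $h'(j)$ has the sign of $j^*-j$. If $j^*>0$, the same identity and $1+j^*=(r-b)/(1-r)$ give
\begin{equation}\label{eq:hform}
h(j)=\frac1{8(r-b)(1-r)}\bigg[1-\Big(\frac{j-j^*}{2+j+j^*}\Big)^2\bigg].
\end{equation}

\emph{Step 2: proof of (i).} Let $a$ be an equilibrium for $(\G,\hat\theta)$, where $\G$ is arbitrary and $\|\hat\theta\|^2\le C_B$. Decompose
\[
a=a'+a'',\qquad\hat\theta=\hat\theta'+\hat\theta'',\qquad a':=\E[a|\cF_T],\qquad\hat\theta':=\E[\hat\theta|\cF_T].
\]
By Remark~\ref{rem:indep}(ii) and \eqref{eq:adapted}, the profiles $a'$ and $\hat\theta'$ lie in $\cA_\F^\infty\subset\cA_\G^\infty$. Hence $a''\in\cA_\G^\infty$ as well. The orthogonal projection $\E[\,\cdot\,|\cF_T]$ commutes with $\bM$ and $\bN$, so
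\[
\cT(a,\hat\theta)=\ip{a'}{\bN a'}+\ip{a''}{\bN a''},\qquad\|\hat\theta'\|^2+\|\hat\theta''\|^2\le C_B.
\]
Testing \eqref{eq:foc} with elements of $\cA_\F^\infty$ shows that $a'$ is the equilibrium for $(\F,\hat\theta')$. By \eqref{eq:key}, for every $\mu>\gamma^*$,
\begin{equation}\label{eq:part1}
\ip{a'}{\bN a'}\le D(\mu)-\mu\big(C_B-\|\hat\theta'\|^2\big)\le D(\mu)-\mu\|\hat\theta''\|^2.
\end{equation}
Testing \eqref{eq:foc} with $a''$ gives $\ip{a''}{\bM a''}=\ip{a''}{\hat\theta''}$. If $a''\ne0$, set $j:=\ip{a''}{\bJ a''}/\|a''\|^2\in[0,\|\bJ\|]$. By \eqref{eq:Mlow} and the Cauchy--Schwarz inequality,
\[
\big(1-b+(1-r)j\big)\|a''\|\le\|\hat\theta''\|.
\]
Together with \eqref{eq:gamstar}, this gives
\begin{equation}\label{eq:part2}
\ip{a''}{\bN a''}=\tfrac12(1+j)\|a''\|^2\le h(j)\|\hat\theta''\|^2\le\gamma^*\|\hat\theta''\|^2.
\end{equation}
The resulting bound is trivial if $a''=0$. Adding \eqref{eq:part1} and \eqref{eq:part2} yields $\cT(a,\hat\theta)\le D(\mu)$ for all $\mu>\gamma^*$. By Corollary~\ref{cor:phase}, $V_\G\le\Vp$.

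\emph{Step 3: proof of (ii) and (iii).} If $j^*\notin(0,\|\bJ\|)$, the maximum in \eqref{eq:gamstar} is attained at $0$ or at $\|\bJ\|$. Both points lie in $\sigma(\bJ)$, so $\gamma^*=g(0)=\gamma_\F$. Corollary~\ref{cor:phase} gives (ii).

Let $0<j^*<\|\bJ\|$. Then $S^*\ne\emptyset$ by the continuity of $j_1$, and $T\notin S^*$. By \eqref{eq:gstate} and \eqref{eq:hform}, $\gamma^*$ has the stated value, and $g(s)=\gamma^*$ exactly on $S^*$. The right-hand side of \eqref{eq:gstate} is continuous and $S_\F$ is compact. Hence $\gamma_\F<\gamma^*$ if and only if $S^*\cap S_\F=\emptyset$. Finally, $j^*>0$ forces $r>\frac12$, so $\lambda_*$ is nonzero and is an eigenvalue of $\bW$. The vectors $v$ in the statement therefore exist and satisfy $\bH_sv=\gamma^*v$. Part (iii) now follows from (i) and Corollary~\ref{cor:phase}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brown}]
Since $B$ is an $\F$-Brownian motion, $S_\F=[0,T]$ and $\gamma_\F=\gamma^*$. By Theorem~\ref{thm:state}, no scheme has a value larger than $V_\F$.

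\emph{Step 1: the top of the spectrum.} The function $j_1$ is nonincreasing and $j_1'(s^*)<0$, so $s^*\in(0,T)$ is the only solution of $j_1(s)=j^*$. Put $k(s):=h(j_1(s))$. By \eqref{eq:hform},
\begin{equation}\label{eq:quad}
\gamma^*-k(s)=\gamma^*\chi^2(s-s^*)^2(1+o(1)),\qquad s\to s^*.
\end{equation}
Choose a compact interval $O\subset(0,T)$ centered at $s^*$ on which
\begin{equation}\label{eq:lower}
j_1(s)>j_2(0)\qquad\text{and}\qquad\gamma^*-k(s)\ge\tfrac12\gamma^*\chi^2(s-s^*)^2.
\end{equation}
For $s\in O$, the eigenvalue $j_1(s)$ of the norm continuous family $\bJ_s$ is simple. It therefore has a unit eigenfunction $f_s$ that depends continuously on $s$, with $f_{s^*}=f$. Put $v_s:=e\otimes f_s$, so that $\bH_sv_s=k(s)v_s$.

The function $h(\lambda,j)$ is continuous on the compact set $\sigma(\bW)\times[0,\|\bJ\|]$, and it attains $\gamma^*$ only at $(\lambda_*,j^*)$. The eigenvalue $\lambda_*$ is simple and isolated. We also have $j_n(s)\le j_2(0)<j^*$ for $n\ge2$, and $j_1$ is bounded away from $j^*$ outside $O$. Hence there is $c>0$ such that $0\le\bH_s\le\gamma^*-c$ on $v_s^\perp$ for $s\in O$, and on all of $\cH$ for $s\notin O$.

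We have $m^\theta_t=\E[\theta]+\int_0^t\phi_s\,dB_s$ and $0\notin O$. So \eqref{eq:cand} and the It\^o isometry give, as $\mu\downarrow\gamma^*$,
\begin{equation}\label{eq:split}
\vartheta_\mu=\int_O\frac{k(s)\ip{\phi_s}{v_s}}{\mu-k(s)}\,v_s\,dB_s+\mathcal O(1),\qquad
\ip\theta{\vartheta_\mu}=\int_O\frac{k(s)\ip{\phi_s}{v_s}^2}{\mu-k(s)}\,ds+\mathcal O(1),
\end{equation}
where the first remainder is bounded in $\cA^\infty$.

\emph{Step 2: rescaling.} Write $\mu=\gamma^*(1+\chi^2\varepsilon^2)$ and $s=s^*+\varepsilon u$. By \eqref{eq:quad}, for fixed $u\in\R$ and $\varepsilon\downarrow0$,
\[
\frac{\chi^2\varepsilon^2k(s)}{\mu-k(s)}\to\frac1{1+u^2},\qquad\ip{\phi_s}{v_s}\to d,\qquad v_s\to v.
\]
By \eqref{eq:lower}, the first quantity is at most $2/(1+u^2)$ whenever $s\in O$. We apply the It\^o isometry and dominated convergence to \eqref{eq:split}, using $\int_\R(1+u^2)^{-1}du=\pi$ and $\int_\R(1+u^2)^{-2}du=\pi/2$. This gives $\E[\xi_\varepsilon^2]\to1$ and
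\begin{equation}\label{eq:asym}
\Big\|\chi^2\varepsilon^{3/2}\vartheta_\mu-d\sqrt{\pi/2}\;\xi_\varepsilon v\Big\|\to0,\qquad
\Gamma(\mu)\sim\frac{\pi d^2}{2\chi^4\varepsilon^3},\qquad
\ip\theta{\vartheta_\mu}\sim\frac{\pi d^2}{\chi^2\varepsilon}.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:asym}, $\Gamma(\gamma^*)=\infty$. So Theorem~\ref{thm:LQ}(i) applies to every budget, and the unique optimal intervention is $\bar\theta=\vartheta_\mu$ with $\Gamma(\mu)=C_B$. As $C_B\to\infty$, we have $\varepsilon\to0$ and $\varepsilon/\delta\to1$. Dilations are strongly continuous on $L^2(\R)$, so $\E[(\xi_\varepsilon-\xi_\delta)^2]\to0$. The first limit in the theorem now follows from \eqref{eq:asym}.

By \eqref{eq:asym} we also have $\ip\theta{\vartheta_\mu}\sim2\chi^2\varepsilon^2C_B$. Therefore
\[
V_\F=\gamma^*(1+\chi^2\varepsilon^2)\big(C_B+\ip\theta{\vartheta_\mu}\big)=\gamma^*C_B+3\gamma^*\chi^2\delta^2C_B\,(1+o(1)),
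\]
and $\chi^2\delta^2C_B=(\pi d^2/(2\chi))^{2/3}C_B^{1/3}$.

Finally, $(\xi_\delta,B)$ is a centered Gaussian family with $\E[\xi_\delta^2]\to1$ and $|\E[\xi_\delta B_t]|\le\sqrt{2\pi\delta}$ for all $t$. Its finite-dimensional distributions thus converge to those of $(\xi_0,B)$. Both marginals are tight, so the convergence holds in law on $\R\times C([0,T])$.
\end{proof}

\end{document}
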